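# Globally convergent observer-based state and parameter estimation for conservative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Back and forth nudging combined with Gauss–Newton steps is known to converge locally for bilinear state and parameter estimation. We obtain global convergence by taking the Gauss–Newton step in the backward sweep and recording the system while a colocated damper acts on it. For the one-dimensional wave equation, the method recovers an arbitrary $L^2$ coefficient and the unknown initial state from every initial guess, provided that all modes are excited. The output error cost has exactly one critical point. If the load contains an impulse, a finite noisy record suffices and the final error is linear in the noise. We also treat exactly observable systems with skew-adjoint generators when the generator and the output operator are freely parametrized. In both cases, the backward output error is linear in a coordinate system whose range is convex.

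*Keywords: parameter estimation, back and forth nudging, global convergence, Nevanlinna–Pick interpolation*

*AMS subject classification: 93B30, 35R30, 65J15*

## 1. Introduction

We study the joint estimation of the parameters and the initial state of a conservative system from one output record. Aalto [1] proposed to estimate the state by back and forth nudging (BFN) and to update the parameter by a Gauss–Newton step computed in the forward sweep. When the parameter enters the generator, his result is local: the optimum attracts nearby iterates if the gain and the residual are small. He points out that the method may be trapped in a local minimum. Our aim is to remove the need for a good initial guess.

The systems have the form
$$
\dot z=Az+C^*u,\qquad y=Cz,\qquad z(0)=z_0, \tag{1.1}
$$
with $A$ skew-adjoint. During the experiment, a damper $u=-\kappa_0y$ with a known constant $\kappa_0>0$ is attached to the sensor. A star subscript marks the true system.

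The main results concern a wave equation on an interval, observed at one end, with an unknown coefficient $p_*\in L^2(0,1)$ and an unknown initial state of finite energy. This covers the inverse potential problem and the inverse impedance problem. Under an excitation condition that holds generically, we prove the following for all $\kappa_0>0$ and all observer gains $\kappa>0$.

- The output error cost of [1], on the half-line and without regularization, has $(p_*,z_0)$ as its only critical point. Gauss–Newton steps of bounded length, computed in the *backward* sweep, converge to it from every initial guess, and eventually quadratically (Theorem 4.2).
- If a known impulse is added to the load, the BFN iteration on a fixed interval $[0,T]$ converges geometrically from every point of a prescribed ball, of any radius, once $T$ is large enough. The limiting error is bounded by a multiple of the noise (Theorem 4.3).

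The proofs rest on a factorization $r(\theta)=\mathcal L\,\mathcal W(\theta)$ of the backward output error. The operator $\mathcal L$ is linear and carries all dependence on the unknown initial state. The nonlinear map $\mathcal W$ records the values of the model's transfer function at the mirror images of the true resonances. Conservation of energy makes its range convex. The algorithm knows neither factor, but its steps follow a straight line in the coordinates $\mathcal W$. We first develop this argument for bounded output operators in Hilbert space (Theorem 3.1).

The results have some restrictions. The damper is needed in our proofs, and the travel time across the interval is assumed known. Without the impulse, we treat only exact data. Theorem 3.1 allows any space dimension, but its iterates need not be differential operators. For an arbitrary affine family $A(\theta)$, local minima do occur (Section 5.2).

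The BFN method is due to Auroux and Blum [3] and was analyzed by Ramdani, Tucsnak and Weiss [20]. For observer-based parameter and source estimation, see also [7, 18]. Globally convergent methods for wave coefficients have been built from Carleman weights by Baudouin, de Buhan and Ervedoza [5] and by Klibanov and coauthors [13, 21]. These take the initial state as known. With an unknown initial state, Feizmohammadi [10] proves uniqueness in one dimension, and Zhao, Banda and Guo [24] reconstruct a scalar damping constant. Uniqueness in our setting is closely related to the inverse resonance theory of Korotyaev and Mokeev [14]. Our contribution is the global behaviour of the unweighted least squares problem and of the iteration.

Several ingredients have finite-dimensional predecessors. Young and Huggins [23] evaluated approximation errors by time-reversed all-pass filtering. Interpolation data serve as charts for lossless systems in [2, 17], and convexity in interpolation with a degree constraint is central to [6]. Uniqueness of the critical point in rational $H^2$ approximation of the correct order is studied in [4]. Hardt, Ma and Recht [11] and Umenberger *et al.* [22] prove global convergence of gradient methods, under a condition on the poles and with a regularizer, respectively. Finally, a factorization through a fixed linear operator underlies Kaltenbacher's local convergence results for Newton methods [12].

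## 2. Background and preliminary results

### 2.1. Observers and the BFN method

Let $\mathcal X$ and $\mathcal Y$ be Hilbert spaces, and let the model $\theta$ consist of a skew-adjoint operator $A$ and a bounded operator $C:\mathcal X\to\mathcal Y$. For any $\kappa>0$, the model is exactly observable if and only if $F=A-\kappa C^*C$ generates an exponentially stable semigroup [15]. Assume this.

Given $y\in L^2(0,\infty;\mathcal Y)$ and $u=-\kappa_0y$, the forward and backward observers, both written in the original time variable, are
$$
\dot z^\pm=Az^\pm+C^*\big(u\pm\kappa(y-Cz^\pm)\big),\qquad z^+(0)=\zeta,\quad z^-(\infty)=0 .
$$
Both tend to zero at infinity. With $\mu=\kappa+\kappa_0$,
$$
z^-(t)=\mu\int_0^\infty e^{sF^*}C^*y(t+s)\,ds. \tag{2.1}
$$
Define the cost, the backward output error and the initial state estimate by
$$
J(\theta,\zeta)=\|y-Cz^+\|^2_{L^2(0,\infty)},\qquad r(\theta)=y-Cz^-,\qquad Z(\theta)=z^-(0).
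$$

**Lemma 2.1.** *We have $J(\theta,\zeta)=\|r(\theta)\|^2+\frac1{2\kappa}\|\zeta-Z(\theta)\|^2$.*

*Proof.* Put $e=z^+-z^-$ and $r^+=y-Cz^+$. Then $\dot e=Ae+\kappa C^*(r+r^+)$ and $Ce=r-r^+$. Hence $\frac d{dt}\|e\|^2=2\kappa(\|r\|_{\mathcal Y}^2-\|r^+\|_{\mathcal Y}^2)$. Integrate over $(0,\infty)$. ∎

Thus the backward sweep eliminates the initial state from the cost. The proposed method is
$$
h_j\in\operatorname*{argmin}_h\|r(\theta_j)+r'(\theta_j)h\|,\qquad
\theta_{j+1}=\theta_j+\beta_jh_j,\qquad \beta_j=\min\Big(1,\frac{\tau}{\|h_j\|}\Big), \tag{2.2}
$$
where $\tau>0$ bounds the step length. If the minimizer is not unique, we take one whose norm is at most twice the infimum. The derivative $r'$ is obtained from a sensitivity equation as in [1], integrated backward.

### 2.2. Preliminary results

The next lemma says that short steps stay close to the Newton path (compare [9]).

**Lemma 2.2.** *Let $\mathcal W$ be a $C^2$ map from an open subset $\Omega$ of a Banach space to another Banach space. Let $\theta_1\in\Omega$, let $\Sigma$ be the segment from $0$ to $\mathcal W(\theta_1)$, and put*
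$$
\Omega_\rho=\{\theta\in\Omega:\operatorname{dist}(\mathcal W(\theta),\Sigma)\le\rho\}.
$$
*Assume that the closed ball of radius $\rho>0$ around each point of $\Omega_\rho$ lies in $\Omega$, and that $\|\mathcal W''\|\le K$ on it. Let $\theta_{j+1}=\theta_j+\beta_jh_j$ with $\beta_j$ as in (2.2), and assume that*
$$
\mathcal W'(\theta_j)h_j=-\mathcal W(\theta_j),\qquad \|h_j\|\le K\|\mathcal W(\theta_j)\|
$$
*whenever $\theta_j\in\Omega_\rho$. If $\tau\le\rho$, $K^2\tau\le1$ and $K^2\tau\|\mathcal W(\theta_1)\|\le\rho$, then $\theta_j$ stays in $\Omega_\rho$ and converges to a zero of $\mathcal W$. The convergence is geometric and eventually quadratic.*

*Proof.* Write $W_j=\mathcal W(\theta_j)$. Suppose that $\theta_j\in\Omega_\rho$ and $\|W_j\|\le\|W_1\|$. Taylor's formula gives
$$
W_{j+1}=(1-\beta_j)W_j+\beta_j\eta_j,\qquad \|\eta_j\|\le\tfrac12K^2\tau\|W_j\|.
$$
Since $(1-\beta_j)\Sigma\subset\Sigma$ and $\|\eta_j\|\le\rho$, we get $\theta_{j+1}\in\Omega_\rho$. Also $\|W_{j+1}\|\le(1-\beta_j/2)\|W_j\|$. This closes the induction.

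The $h_j$ are bounded, so the $\beta_j$ are bounded below and $W_j\to0$ geometrically. Moreover $\sum_{i\ge j}\beta_i\|h_i\|\le2K\|W_j\|$, so $\theta_j$ converges in $\Omega$. Eventually $\beta_j=1$, and then $\|W_{j+1}\|\le K^3\|W_j\|^2$. ∎

## 3. Parameter estimation with bounded observation

Fix a skew-adjoint operator $A_0$. In this section the parameter is $\theta=(A,C)$, where $A-A_0$ is bounded and skew-adjoint and $C$ is bounded. We use the operator norms. The true system is assumed exactly observable, so that $M=A_*-\kappa_0C_*^*C_*$ is exponentially stable and $z(t)=e^{tM}z_0$.

For an exactly observable model, (2.1) gives $z^-(t)=Xz(t)$, where
$$
X=\mu\int_0^\infty e^{tF^*}C^*C_*e^{tM}dt,\qquad F^*X+XM+\mu C^*C_*=0. \tag{3.1}
$$
The second equation holds on $\mathscr D(A_0)$. The operator $X$ depends analytically on $\theta$ and equals $I$ at the true system. Let $\Omega$ be the open set of exactly observable models for which $X$ is invertible. Its size is discussed in Remark 3.1. The backward output error is
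$$
r(\theta)(t)=-\mathcal W(\theta)\,e^{tM}z_0,\qquad \mathcal W(\theta):=CX-C_*. \tag{3.2}
$$

**Theorem 3.1.** *Assume that $\{e^{tM}z_0:t\ge0\}$ spans a dense subspace of $\mathcal X$. For every $\theta_1\in\Omega$ and all sufficiently small $\tau$, the iteration (2.2) is well defined and converges, eventually quadratically. There is a unitary operator $U$ such that the limit is $(UA_*U^*,\,C_*U^*)$ and $Z(\theta_j)\to Uz_0$.*

*Proof.* We verify the hypotheses of Lemma 2.2.

**Part 1: concavity.** Let $z=e^{tM}x$, with $x$ arbitrary. The corresponding backward observer satisfies
$$
\tfrac d{dt}\|z^-\|^2=2\kappa\|Cz^-\|^2-2\mu\operatorname{Re}\langle C_*z,Cz^-\rangle .
$$
Integration gives $X^*X=P(\mathcal W(\theta))$, where
$$
\langle P(V)x,x\rangle=\int_0^\infty\Big(2\mu\operatorname{Re}\langle C_*z,(C_*+V)z\rangle-2\kappa\|(C_*+V)z\|^2\Big)dt.
$$
The quadratic map $P$ is concave, $P(0)=I$, and $P(\mathcal W(\theta_1))$ is coercive. Hence $P$ is uniformly coercive on $\Sigma$, and also on a neighborhood of $\Sigma$. For small $\rho$, the operators $X$, $X^{-1}$ and $C=(C_*+\mathcal W)X^{-1}$ are therefore uniformly bounded on $\Omega_\rho$.

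**Part 2: uniform stability.** Let $\theta\in\Omega_\rho$, and put
$$
\tilde M=A+\kappa C^*C-\mu C^*C_*X^{-1},\qquad \Gamma=\mu C_*X^{-1}-2\kappa C.
$$
The backward observer $Xz$ solves $\dot z^-=\tilde Mz^-$. Thus $e^{t\tilde M}=Xe^{tM}X^{-1}$ decays exponentially, uniformly in $\theta$.

Let $x(t)=e^{tF^*}x_0$. The energy balance gives $2\kappa\|Cx\|_{L^2}^2\le\|x_0\|^2$. Since $F^*=\tilde M^*+\Gamma^*C$, Duhamel's formula gives $\|x\|_{L^2}\le c\|x_0\|$. As $\|x(t)\|$ is nonincreasing, $\|e^{tF^*}\|\le c/\sqrt t$. Hence $F$ is exponentially stable, uniformly on $\Omega_\rho$.

The perturbation series for $e^{tF^*}$ in (3.1) now shows that, on balls of a fixed radius around points of $\Omega_\rho$, the operator $X$ is defined, is invertible, and has uniformly bounded first and second derivatives. We decrease $\rho$ to this radius.

**Part 3: a right inverse of $\mathcal W'$.** Given a bounded operator $\delta W$, set $V=\delta W\,X^{-1}$ and
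$$
Y=\tfrac12\int_0^\infty e^{t\tilde M^*}(\Gamma^*V+V^*\Gamma)e^{t\tilde M}dt,\qquad \delta C=V-CY,
$$
$$
\delta A=\tfrac12(\Gamma^*V-V^*\Gamma)+\delta C^*(\Gamma+\kappa C)-(\Gamma+\kappa C)^*\delta C .
$$
Then $\delta A$ is skew-adjoint and $\|\delta A\|+\|\delta C\|\le c\|\delta W\|$. The Lyapunov equation for $Y$ gives
$$
F^*Y+Y\tilde M=\tfrac12(\Gamma^*V-V^*\Gamma)-\Gamma^*\delta C .
$$
With $\delta F^*=-\delta A-\kappa(\delta C^*C+C^*\delta C)$, this is equivalent to
$$
F^*(YX)+(YX)M+\delta F^*X+\mu\,\delta C^*C_*=0 .
$$
This is the linearization of (3.1), whose bounded solution is unique because $F$ and $M$ are exponentially stable. Hence $\delta X=YX$, and
$$
\mathcal W'(\theta)(\delta A,\delta C)=(\delta C+CY)X=\delta W.
$$

**Conclusion.** By (3.2), Part 3 and the density assumption, the minimizers in (2.2) are exactly the solutions of $\mathcal W'h=-\mathcal W$. The selected one satisfies $\|h\|\le K\|\mathcal W\|$. Lemma 2.2 gives convergence to a model with $\mathcal W=0$. There $X^*X=P(0)=I$, so $U=X$ is unitary and $C=C_*U^*$. Finally, $UMU^*=\tilde M=A-\kappa_0C^*C$ gives $A=UA_*U^*$, and $Z=Uz_0$. ∎

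**Remark 3.1.** If $\mathcal X$ and $\mathcal Y$ are finite-dimensional, $\det X$ is a nonzero rational function of the real coordinates of $\theta$. So almost every initial guess lies in $\Omega$.

With one sensor, every observable model lies in $\Omega$. Indeed, let $n=\dim\mathcal X$ and $Xx=0$. Then $C_*(s-M)^{-1}x$ vanishes at the $n$ mirror images of the eigenvalues of $F$, counted with multiplicity. Its numerator has degree less than $n$, so $x=0$.

In infinite dimension,
$$
X-I=\int_0^\infty e^{tF^*}\big(A_*-A-\kappa C^*(C-C_*)+\kappa_0(C-C_*)^*C_*\big)e^{tM}dt
$$
is compact when $A-A_*$ and $C-C_*$ are compact. On an analytic curve of such exactly observable models through the true one, the points outside $\Omega$ are isolated, by the analytic Fredholm theorem.

## 4. Bilinear parameter estimation for the wave equation

We now fix the sensor and estimate a physical coefficient. For real $p\in L^2(0,1)$, consider
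$$
\begin{cases}
v_t=\sigma_x+p\sigma,\qquad \sigma_t=v_x-pv,\qquad 0<x<1,\\
v(t,0)=0,\qquad \sigma(t,1)=u(t),\qquad y(t)=v(t,1),
\end{cases} \tag{4.1}
$$
with state $z=(v,\sigma)\in\mathcal X=L^2(0,1)^2$. The generator is skew-adjoint and affine in $p$, and $\frac d{dt}\|z\|^2=2uy$. This is the boundary control version of (1.1).

The equation $w_{tt}=w_{xx}-qw$ takes this form with $v=w_t$, $\sigma=w_x-pw$ and $q=p'+p^2$. For an integrable potential $q\ge0$ and the input $u=w_x(t,1)$, take $p=\chi'/\chi$, where $\chi''=q\chi$, $\chi(1)=1$ and $\chi'(1)=0$. The equation $\varrho w_{tt}=(\varrho w_x)_x$ with $\varrho(1)=1$ corresponds to $p=\varrho'/(2\varrho)$.

The load is
$$
u=a\delta_0-\kappa_0y,
$$
where $a\in\mathbb R$ is the known amplitude of an impulse at time zero. The choice $a=0$ is a passive measurement. If also $\kappa_0=1$, the end $x=1$ is transparent.

### 4.1. The backward output error

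We identify signals with their Laplace transforms. The spaces $H^2$, $H^2_-$ and
$$
PW=e^sH^2\cap e^{-s}H^2_-
$$
consist of the transforms of real $L^2$ signals on $(0,\infty)$, $(-\infty,0)$ and $(-1,1)$, respectively. We complexify them when needed. The projection onto $H^2$ is $P_+$. We write $f^\sharp(s)=\overline{f(-\bar s)}$, which equals $\bar f$ on the imaginary axis.

Let $N(x,s)$ and $D(x,s)$ solve
$$
N_x=pN+sD,\qquad D_x=sN-pD,\qquad N(0,s)=0,\quad D(0,s)=1 .
$$
Then $N^\sharp=-N$ and $D^\sharp=D$. Put $\psi=D+N$. Write $N_p,D_p,\psi_p$ for the values at $x=1$, and set $E_p^k=D_p+kN_p$ for $k>0$. The following facts about the direct problem are proved in Appendix A.

**Lemma 4.1.** *The following hold with constants that are uniform for $p$ in a bounded subset of $L^2(0,1)$.*

1. *The map $p\mapsto\psi(x,s)-e^{sx}\in PW$ is smooth. It and each of its derivatives are bounded uniformly in $x$.*
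2. *For some $\gamma>0$, the functions $(e^{-s}E^k_p)^{\pm1}$ are bounded in $\operatorname{Re}s\ge-\gamma$.*
3. *The derivative of $p\mapsto E^k_p$ is an isomorphism of $L^2(0,1)$ onto $PW$, with bounded inverse.*
4. $\displaystyle \pi\|p\|^2=\int_{\mathbb R}\big(|\psi_p(i\omega)|^{-2}-1+\log|\psi_p(i\omega)|^2\big)\,d\omega .$

With the boundary condition $\sigma+kv=b$ at $x=1$, the energy balance makes (4.1) well posed for inputs and outputs in $L^2$; see [16] for the general theory. For the initial state $\zeta=(v_0,\sigma_0)$, the transformed solution satisfies $(vD-\sigma N)_x=v_0N-\sigma_0D$. The output is therefore
$$
\frac{N_p}{E_p^k}\,b+O_p^k\zeta,\qquad O_p^k\zeta=\frac1{E_p^k}\int_0^1(v_0N-\sigma_0D)\,dx. \tag{4.2}
$$
The semigroup is contractive and its generator has compact resolvent. The eigenvalues are the zeros of $E_p^k$, so the semigroup is strongly stable. Consequently $2k\|O_p^k\zeta\|^2=\|\zeta\|^2$, and Lemma 2.1 holds with the same proof.

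We abbreviate
$$
E_p=E_p^\kappa,\qquad G_p=\frac{N_p}{E_p},\qquad S_p=\frac{E_p^\sharp}{E_p}=1-2\kappa G_p,\qquad g_p=\frac{N_p}{E_p^{\kappa_0}},
$$
and, for the true damped system,
$$
\Phi=E_{p_*}^{\kappa_0},\qquad B=\Phi^\sharp/\Phi .
$$
The functions $S_p$ and $B$ are inner. By (4.2), the record is $y=(aN_*+f_0)/\Phi$, where $f_0\in PW$ depends linearly on $z_0$.

The known impulse is handled by superposition. We subtract the model's response $ag_p$ and drive the observers with $d=y-ag_p$, which belongs to $H^2$ by Lemma 4.1. The backward observer has the boundary condition $\sigma-\kappa v=-\mu d$. The reversal $(v,\sigma)(t)\mapsto(v,-\sigma)(-t)$ shows that its output is $\mu P_+(G_p^\sharp d)$. Pairing it with a solution satisfying $\sigma+\kappa v=0$ gives its state at time zero. Thus
$$
r(p)=P_+\big[(1-\mu G_p^\sharp)(y-ag_p)\big],\qquad Z(p)=\mu(O_p^\kappa)^*(y-ag_p). \tag{4.3}
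$$

Let $\mathcal K=H^2\ominus BH^2$, with orthogonal projection $P_{\mathcal K}$. Since $\Phi H^2=e^sH^2$ and $\Phi^\sharp H^2_-=e^{-s}H_-^2$, we have $\mathcal K=PW/\Phi$. The map $\mathcal C:f/\Phi\mapsto f^\sharp/\Phi$ is an isometric involution of $\mathcal K$. Define
$$
\mathcal W(p)=P_{\mathcal K}(S_p-S_*),\qquad \mathcal LV=\frac\mu{2\kappa}P_+(V^\sharp y)\quad(V\in\mathcal K).
$$
By Lemma 4.1, the maps $\mathcal W$, $r$ and $Z$ are smooth, with derivatives bounded on bounded sets.

**Assumption 4.1.** *The functions $B$ and $\Upsilon=By^\sharp=(aN_*+f_0)^\sharp/\Phi\in H^\infty$ have no common nonconstant inner factor.*

**Remark 4.1.** The function $B$ is a Blaschke product times a possible factor $e^{-\alpha s}$. As $s\to+\infty$, we have $B\to(1-\kappa_0)/(1+\kappa_0)$ and $\Upsilon\to-a/(1+\kappa_0)$. So, unless $a=0$ and $\kappa_0=1$, the assumption says exactly that every mode is excited:
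$$
aN_*(\lambda)+f_0(\lambda)\ne0\quad\text{whenever }\Phi(\lambda)=0 .
$$
Since $N_*(\lambda)\neq0$ at these points, it holds *for every $z_0$ and all but countably many $a$*.

For $a=0$, it holds for all $z_0$ outside a countable union of closed subspaces, one for each zero of $\Phi$ and one for each factor $e^{-s/l}$, $l\in\mathbb N$. These subspaces are proper because $z_0\mapsto f_0$ is onto $PW$. Indeed, this map is bounded below for every coefficient and is onto for the zero coefficient, so the method of continuity applies.

**Lemma 4.2.** *We have $r(p)=\mathcal L\,\mathcal W(p)$. Under Assumption 4.1, $\mathcal L$ is injective. If in addition $a\ne0$, then $\mathcal L$ is bounded below.*

*Proof.* From $1-\mu G_p^\sharp=E_p^{\kappa_0}/E_p^\sharp$ we obtain
$$
(1-\mu G_p^\sharp)(y-ag_p)=\mu(G_*-G_p)^\sharp y+a(G_p-G_*)^\sharp+f_0/E_*^\sharp .
$$
The last two terms lie in $H_-^2$. Hence $r(p)=\frac\mu{2\kappa}P_+[(S_p-S_*)^\sharp y]$.

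For $V\in H^2$, the relation $P_+(V^\sharp y)=0$ is equivalent to $V\Upsilon\in BH^2$. This holds for all $V\in BH^2$, which proves the factorization. Under Assumption 4.1 it holds only for such $V$, which proves injectivity.

Finally, $y=a(1-B)/(2\kappa_0)+f_0/\Phi$. For $V\in\mathcal K$ this gives
$$
\frac{2\kappa}\mu\mathcal LV=-\frac a{2\kappa_0}\,\mathcal CV+P_+(V^\sharp f_0/\Phi). \tag{4.4}
$$
A weakly null sequence in $PW/\Phi$ is uniformly bounded on the axis and tends to zero pointwise. The last term is therefore compact, by dominated convergence. An injective compact perturbation of a nonzero multiple of an isometry is bounded below. ∎

### 4.2. Global convergence

We show that $\mathcal W$ is a global coordinate system with convex range. Fix $R\ge\|p_*\|$. Constants denoted by $c$ depend only on $R,\kappa,\kappa_0$.

**Lemma 4.3.** *There is $\vartheta=\vartheta(R,\kappa,\kappa_0)<1$ such that $\|P_{\mathcal K}S_pf\|\le\vartheta\|f\|$ for $f\in H^2$ and $\|p\|\le R$. For such $p$, the derivative $\mathcal W'(p):L^2(0,1)\to\mathcal K$ is invertible and $\|\mathcal W'(p)^{-1}\|\le c$.*

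*Proof.* Let $\mathsf T_\varphi f=P_+(\varphi f)$ denote a Toeplitz operator, and let $\Lambda=E_p/\Phi$. By Lemma 4.1, $\Lambda^{\pm1}\in H^\infty$ with norms at most $c$. Since $B^\sharp S_p=\Lambda^\sharp/\Lambda$, the operator
$$
\mathsf T:=\mathsf T_{B^\sharp S_p}=\mathsf T_{\Lambda^\sharp}\mathsf T_{1/\Lambda}
$$
has the inverse $\mathsf T_\Lambda\mathsf T_{1/\Lambda^\sharp}$, of norm at most $c$. The projection onto $BH^2$ is $BP_+B^\sharp$, so
$$
\|P_{\mathcal K}S_pf\|^2=\|f\|^2-\|\mathsf Tf\|^2. \tag{4.5}
$$
This proves the first claim.

Let $\dot E$ be the derivative of $E_p$ in the direction $h$, and put $\phi=\dot E/\Phi\in\mathcal K$. The derivative of $S_p$ is $\Lambda^{-1}(\mathcal C\phi-S_p\phi)$. Multiplication by $\Lambda^{\pm1}$ preserves $BH^2$, so
$$
\mathcal W'(p)h=(P_{\mathcal K}\Lambda^{-1})(\mathcal C-P_{\mathcal K}S_p)\phi .
$$
On $\mathcal K$, the first factor has the inverse $P_{\mathcal K}\Lambda$. The second has an inverse of norm at most $(1-\vartheta)^{-1}$. The map $h\mapsto\phi$ is invertible by Lemma 4.1(3). ∎

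The next lemma is the main step. It prevents the coefficient from escaping to infinity along a straight line in $\mathcal K$.

**Lemma 4.4.** *There is $R'=R'(R,\kappa,\kappa_0)$ with the following property. If $\|p^0\|,\|p^1\|\le R$, $t\in[0,1]$ and*
$$
\mathcal W(p)=(1-t)\mathcal W(p^0)+t\,\mathcal W(p^1),
$$
*then $\|p\|\le R'$.*

*Proof.* No constant below depends on $p$. Put $Q=(1-t)S_{p^0}+tS_{p^1}$. The function $S_p-Q$ is bounded and belongs to $BH^2$, hence to $BH^\infty$. Lemma 4.3, applied to $p^0$ and $p^1$, gives
$$
\|P_{\mathcal K}S_pf\|=\|P_{\mathcal K}Qf\|\le\vartheta\|f\|,\qquad f\in H^2. \tag{4.6}
$$

**Part 1: an upper bound for $E_p$.** Let $\phi=(E_p-E_{p^0})/\Phi\in\mathcal K$. Then
$$
\mathcal C\phi=S_p\phi+(S_p-S_{p^0})E_{p^0}/\Phi .
$$
After projection onto $\mathcal K$, we may replace $S_p$ by $Q$. It follows that
$$
\|\phi\|\le\vartheta\|\phi\|+c\|S_{p^1}-S_{p^0}\|_{H^2},
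$$
and so $\|E_p-E_{p^0}\|_{PW}\le c$. The Cauchy–Schwarz inequality in the time domain now bounds $E_p$ and $\partial_sE_p$ by $c$ on the imaginary axis. It also gives
$$
|e^{-s}(E_p-E_{p^0})(s)|\le c(\operatorname{Re}s)^{-1/2}.
$$
By Lemma 4.1(2) for $p^0$ and $p_*$, there is thus $\lambda_0=\lambda_0(R,\kappa,\kappa_0)>0$ such that $\Lambda=E_p/\Phi$ satisfies $|\Lambda|\ge1/c$ on the line $\operatorname{Re}s=\lambda_0$.

**Part 2: a lower bound for $E_p$.** The operator $\mathsf T$ of Lemma 4.3 is invertible for every $p$. By (4.5) and (4.6), its inverse has norm at most $(1-\vartheta^2)^{-1/2}$. The same then holds for $\mathsf T^*=\mathsf T_{1/\Lambda^\sharp}\mathsf T_\Lambda$.

Let $\lambda=\lambda_0+i\omega_0$, and let $e_\lambda(s)=1/(s+\bar\lambda)$ be the reproducing kernel. Since
$$
\mathsf T^*(e_\lambda/\Lambda)=e_\lambda/\overline{\Lambda(\lambda)},
$$
we get $\|e_\lambda/\Lambda\|\le c$. Therefore
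$$
\int_{\omega_0}^{\omega_0+1}|E_p(i\omega)|^{-2}d\omega\le c\qquad\text{for all }\omega_0\in\mathbb R .
$$
If $\varepsilon=|E_p(i\omega_0)|$, the derivative bound of Part 1 shows that this integral is at least $1/(\varepsilon(\varepsilon+c))$. Hence $|E_p|\ge1/c$ on the axis.

**Conclusion.** On the axis, $D_p$ is real and $N_p$ is imaginary. The bounds for $E_p$ therefore give $1/c\le|\psi_p|\le c$ and $\|\psi_p-e^s\|_{PW}\le c$. The integrand in Lemma 4.1(4) is then at most $c(|\psi_p|-1)^2\le c|\psi_p-e^{i\omega}|^2$. Thus $\|p\|\le c$. ∎

We conclude by the classical method of lifting lines (see [19]).

**Theorem 4.1.** *The map $\mathcal W$ is a diffeomorphism of $L^2(0,1)$ onto an open convex subset of $\mathcal K$. For $\|p^0\|,\|p^1\|\le R$,*
$$
\|p^0-p^1\|\le c\,\|\mathcal W(p^0)-\mathcal W(p^1)\|. \tag{4.7}
$$

*Proof.* By Lemma 4.3, $\mathcal W$ is a local diffeomorphism. Consider
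$$
\dot p=\mathcal W'(p)^{-1}\big(\mathcal W(p^1)-\mathcal W(p^0)\big),\qquad p(0)=p^0 .
$$
Along the solution, $\mathcal W(p(t))=(1-t)\mathcal W(p^0)+t\,\mathcal W(p^1)$. For $t\le1$, Lemma 4.4 bounds $p(t)$, and Lemma 4.3 then gives $\|\dot p\|\le c\|\mathcal W(p^1)-\mathcal W(p^0)\|$. So the solution exists on $[0,1]$, and the range is convex.

For fixed $p^1$, the endpoint $p(1)$ depends continuously on $p^0$ and lies in the discrete set $\mathcal W^{-1}(\mathcal W(p^1))$. It is therefore independent of $p^0$. It equals $p^0$ whenever $p^0$ belongs to that set, so the set is $\{p^1\}$. This proves injectivity. Integrating the bound for $\dot p$ gives (4.7). ∎

**Theorem 4.2.** *Let $p_*\in L^2(0,1)$, $z_0\in\mathcal X$, $a\in\mathbb R$ and $\kappa,\kappa_0>0$, and let Assumption 4.1 hold.*

1. *The only critical point of $J$ on $L^2(0,1)\times\mathcal X$ is $(p_*,z_0)$.*
2. *For every $R\geq\|p_*\|$ there is $\tau_0=\tau_0(R,\kappa,\kappa_0)>0$ with the following property. If $\|p_1\|\le R$ and $0<\tau\le\tau_0$, the steps in (2.2) are uniquely defined, $p_j\to p_*$ in $L^2(0,1)$, and $Z(p_j)\to z_0$ in $\mathcal X$. The convergence is geometric and eventually quadratic.*

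*Proof.* By Lemmas 4.2 and 4.3, the equation $r(p)+r'(p)h=0$ has the unique solution $h=-\mathcal W'(p)^{-1}\mathcal W(p)$. This is the Gauss–Newton step. Also $J(p_*,z_0)=0$, so $Z(p_*)=z_0$ by Lemma 2.1.

At a critical point, Lemma 2.1 gives $\zeta=Z(p)$ and $r(p)\perp\operatorname{ran}r'(p)$. But $r(p)$ belongs to this range. Hence $r(p)=0$, so $\mathcal W(p)=0$ and $p=p_*$.

For the second claim, Lemma 4.4 shows that $\mathcal W^{-1}(\Sigma)$ lies in the ball of radius $R'$. Both $\mathcal W''$ and $(\mathcal W')^{-1}$ are bounded by $c$ on the ball of radius $R'+2$. The inverse function theorem thus gives $\rho=\rho(R,\kappa,\kappa_0)\in(0,1]$ such that every point within distance $\rho$ of $\Sigma$ has a preimage of norm at most $R'+1$. By injectivity,
$$
\Omega_\rho\subset\{p:\|p\|\le R'+1\}. \tag{4.8}
$$
Lemma 2.2 applies, with $\Omega=L^2(0,1)$. ∎

**Remark 4.2.** The iterates $p_j$ do not depend on $z_0$ or $a$. If no bound $R$ is known, one can restart from $p_1$ and take $4^l$ steps with $\tau=2^{-l}$, for $l=1,2,\dots$. By the rate in the proof of Lemma 2.2, the results converge to $p_*$.

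### 4.3. A finite record with noise

Let $a\ne0$, and suppose that only $\tilde y=y+\nu$ on $[0,T]$ is available, with $\nu\in L^2(0,T)$. The term $\nu$ may include the output caused by an unknown load in $L^1(0,T;\mathcal X)$. Fix $\beta\in(0,1]$. Given $(p_j,\zeta_j)$, one iteration has three steps.

1. **Forward sweep.** Solve (4.1) with coefficient $p_j$, initial state $\zeta_j$ and boundary condition $\sigma+\kappa_0v=0$. This is the forward observer with gain $\kappa_0$. Let $\xi_j$ be the state at time $T$.
2. **Backward sweep.** Run the backward observer with coefficient $p$ from $z^-(T)=\xi_j$, driven by $\tilde y-ag_p$. Let $r_j(p)\in L^2(0,T)$ be its output error, and let $\zeta_{j+1}$ be its state at time zero for $p=p_j$.
3. **Update.** Let $h_j$ minimize $\|r_j(p_j)+r_j'(p_j)h\|$, and set $p_{j+1}=p_j+\beta h_j$.

**Theorem 4.3.** *Let $a\neq0$ and let Assumption 4.1 hold, so that $\|\mathcal LV\|\ge\ell\|V\|$ for some $\ell>0$. Let $R$ bound $|a|$, $\|p_*\|$, $\|z_0\|$, $\|p_1\|$ and $\|\zeta_1\|$. There are positive constants $\beta_0,T_0,\nu_0,c$, depending only on $R,\ell,\kappa,\kappa_0$, such that for $\beta\le\beta_0$, $T\ge T_0$ and $\|\nu\|\le\nu_0$, the iteration is well defined and*
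$$
\|p_j-p_*\|+\|\zeta_j-z_0\|\le c\big((1-\beta/4)^j+\|\nu\|\big).
$$

In particular, exact data on a fixed finite interval give exact convergence. By (4.4), one can take $\ell=\mu|a|/(8\kappa\kappa_0)$ when $|a|$ exceeds a constant multiple of $\|z_0\|$.

*Proof.* Take $\rho$ as in (4.8), and take $\gamma$ from Lemma 4.1 for the ball of radius $R'+2$. Constants may now depend on $\ell$. Write
$$
W_j=\mathcal W(p_j),\qquad w_j=\|W_j\|,\qquad e_j=\|\zeta_j-z_0\|,
$$
$$
\epsilon=e^{-\gamma T},\qquad n_j=\|\nu\|+\epsilon(w_j+e_j).
$$

**Part 1: comparison with the infinite record.** Suppose that $p_j\in\Omega_\rho$. Extend the driving signal beyond $T$ by the output of the damped model $p$ started from $\xi_j$. That trajectory solves the backward observer equation on $(T,\infty)$ with zero output error. We can therefore use (4.3), with $y-ag_p$ perturbed by
$$
\nu_j(p)=\nu+e^{-sT}O_p^{\kappa_0}\xi_j-\mathbf 1_{t>T}(y-ag_p).
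$$
This gives
$$
r_j(p)=\mathcal L\mathcal W(p)+P_+\big[(1-\mu G_p^\sharp)\nu_j(p)\big],\qquad
\zeta_{j+1}=Z(p_j)+\mu(O_{p_j}^\kappa)^*\nu_j(p_j).
$$
At $p=p_j$,
$$
\nu_j(p_j)=\nu+\mathbf 1_{t>T}\big[O^{\kappa_0}_{p_j}\zeta_j-O^{\kappa_0}_{p_*}z_0+a(g_{p_j}-g_{p_*})\big].
$$
By Lemma 4.1(1), (2) and (4.7), the bracket has norm at most $c(w_j+e_j)$ in $L^2(e^{2\gamma t}dt)$. Hence $\|\nu_j(p_j)\|\le cn_j$.

The same weighted estimate and the energy balance give
$$
\|\xi_j\|=\sqrt{2\kappa_0}\,\|\mathbf 1_{t>T}O_{p_j}^{\kappa_0}\zeta_j\|\le c\epsilon\|\zeta_j\|.
$$
The derivative of $g_p$ is also bounded in the weighted space, so $\|\nu_j'(p_j)\|\le c\epsilon(1+e_j)$. Altogether,
$$
\begin{gathered}
\|r_j(p_j)-\mathcal LW_j\|\le cn_j,\qquad \|r_j'(p_j)-\mathcal L\mathcal W'(p_j)\|\le c(n_j+\epsilon),\\
e_{j+1}\le c_1(w_j+n_j).
\end{gathered}\tag{4.9}
$$

**Part 2: induction.** Let $\bar w$ be a bound for $\|\mathcal W\|$ on the ball (4.8), and put $\bar e=\max(2R,c_1(\bar w+1))$. We claim that $p_j\in\Omega_\rho$ and $e_j\le\bar e$ for all $j$. This holds for $j=1$.

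If it holds for $j$, then $n_j\le\nu_0+\epsilon(\bar w+\bar e)$. We make this small by the choice of $\nu_0$ and $T_0$. Then $e_{j+1}\le\bar e$, and $r_j'(p_j)$ is uniformly bounded below, so $h_j$ exists and is unique.

The exact step $h^0=-\mathcal W'(p_j)^{-1}W_j$ satisfies $\|r_j(p_j)+r_j'(p_j)h^0\|\le cn_j$, by (4.9). Hence $\|h_j-h^0\|\le cn_j$. For small $\beta$, Taylor's formula gives
$$
W_{j+1}=(1-\beta)W_j+\beta\eta_j,\qquad\|\eta_j\|\le c_2(n_j+\beta w_j). \tag{4.10}
$$
For small $\beta_0$ and $\nu_0$ and large $T_0$, we have $\|\eta_j\|\le\rho$. So $p_{j+1}\in\Omega_\rho$, as in Lemma 2.2.

**Conclusion.** Require also that $c_2(\beta+\epsilon)\le\frac12$, $c_1\epsilon\le\frac12$ and $32c_1c_2\epsilon\le1$. Put $x_j=\max(w_j,e_j/(8c_1))$. Then (4.9) and (4.10) give
$$
w_{j+1}\le(1-\beta/4)x_j+c_2\beta\|\nu\|,\qquad \frac{e_{j+1}}{8c_1}\le\frac34x_j+\frac18\|\nu\| .
$$
With $c_3=\max(4c_2,\frac12)$, it follows that
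$$
(x_{j+1}-c_3\|\nu\|)_+\le(1-\beta/4)\,(x_j-c_3\|\nu\|)_+ .
$$
Together with (4.7), this proves the theorem. ∎

## 5. Examples

The first example displays the convex range explicitly. The second shows that the parameter family cannot be arbitrary.

### 5.1. A single oscillator

Let $\mathcal X=\mathcal Y=\mathbb C$, $A=i\omega$, $C\neq0$ and $C_*=1$. By (3.1),
$$
\frac{\mu}{1+\mathcal W}=\kappa+\frac{\kappa_0+i(\omega-\omega_*)}{|C|^2}.
$$
The right side covers the half-plane $\operatorname{Re}s>\kappa$, so the range of $\mathcal W$ is an open disc containing zero. However large the initial frequency error is, the iteration follows a segment inside this disc. If $C$ is held fixed, $\mathcal W$ is confined to a circle, and the segment is no longer available.

### 5.2. A restricted family with a local minimum

Let $A(\theta)=i\operatorname{diag}(\theta+1,\theta-1)$ for $\theta\in\mathbb R$. Take $C=[1\ \ 1]$, $\theta_*=0$, $z_0=(1,1)$ and $\kappa=\kappa_0$. Lemma 2.1 with $\zeta=0$ gives
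$$
2\kappa\|r(\theta)\|^2=\|z_0\|^2-\|Xz_0\|^2 .
$$
This holds for any initial state, so $\|X\|\le1$.

Let $\kappa\to0$. By (3.1), an entry of $X$ tends to one if the corresponding frequencies of $A(\theta)$ and $A_*$ coincide, and to zero otherwise. Hence $2\kappa\|r(\theta)\|^2$ tends to $2,1,2$ at $\theta=1,2,3$, respectively. For small $\kappa$, the cost $J$ therefore has a local minimum with $1<\theta<3$.

## Appendix A

*Proof of Lemma 4.1.* Let $\|p\|\le R$. The functions $m=e^{-sx}\psi$ and $n=e^{-sx}\psi^\sharp$ satisfy
$$
m(x)=1-\int_0^xpn\,dt,\qquad n(x)=e^{-2sx}-\int_0^xe^{-2s(x-t)}pm\,dt. \tag{A.1}
$$

**Claim 1.** Iteration gives
$$
m(x,s)=1+\sum_{l\ge1}(-1)^l\int_{x>t_1>\dots>t_l>0}p(t_1)\cdots p(t_l)\,e^{-2s(t_1-t_2+t_3-\cdots)}\,dt .
$$
The alternating sum lies in $[0,x]$. Plancherel's theorem in $t_1$ and Minkowski's inequality in the other variables bound the $H^2$ norm of the $l$th term by $\|p\|^l/(l-1)!$. Thus $\psi-e^{sx}$ is the transform of an $L^2$ function supported in $[-x,x]$. The series also converges for complex $p$, so Cauchy's estimates bound its derivatives.

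**Claim 2.** We have
$$
\partial_x(|\psi|^2-|\psi^\sharp|^2)=2\operatorname{Re}s\,(|\psi|^2+|\psi^\sharp|^2).
$$
For $\operatorname{Re}s\ge0$, this gives $|n|\le|m|$. Hence $|m_x|\le|p||m|$ and $e^{-R}\le|m|\le e^R$. Since $E_p^k=\frac{1+k}2\psi_p+\frac{1-k}2\psi_p^\sharp$,
$$
\min(1,k)\,e^{-R}\le|e^{-s}E_p^k|\le\max(1,k)\,e^R .
$$
By Claim 1, the $s$-derivative of $e^{-s}E_p^k$ is bounded for $|\operatorname{Re}s|\le1$. So bounds of the same kind hold in a slightly larger half-plane.

**Claim 3.** Denote derivatives in the direction $h$ by a dot. The differential equations give
$$
\dot N_pD_p-N_p\dot D_p=2\int_0^1hND\,dx.
$$
By the proof of Claim 1,
$$
4ND=\psi^2-(\psi^\sharp)^2=e^{2sx}-e^{-2sx}+\int_{-x}^xb(x,\xi)e^{2s\xi}d\xi,
$$
with $\|b\|_{L^2}\le c$. Therefore $4\int_0^1hND\,dx=\int_{-1}^1\tilde h(\xi)e^{2s\xi}d\xi$, where
$$
\tilde h(\xi)=h(\xi)+\int_\xi^1b(x,\xi)h(x)\,dx,\qquad \xi>0 .
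$$
The function $\eta(\xi)=\int_\xi^1h^2$ satisfies $-\eta'\le2\tilde h^2+2\|b(\cdot,\xi)\|^2\eta$. Gronwall's inequality gives $\|h\|\le c\|\tilde h\|$. Since $\dot D_p$ and $k\dot N_p$ are the even and odd parts of $\dot E_p^k$, we obtain $\|h\|\le c\|\dot E_p^k\|$.

At $p=0$, the map $h\mapsto\dot\psi_p=-\int_0^1h(t)e^{s(1-2t)}dt$ is onto $PW$, and hence so is $h\mapsto\dot E_p^k$. The method of continuity along the segment from $0$ to $p$ gives surjectivity at $p$.

**Claim 4.** This is a Szegő-type trace formula for Krein systems; see [8]. We include a proof. On the imaginary axis $n=e^{-2sx}\bar m$, so
$$
\partial_x\big(|m|^{-2}+\log|m|^2\big)=2p\operatorname{Re}\Big(\frac{e^{-2sx}}{m^2}-\frac nm\Big).
$$
The function in the last parentheses belongs to $H^\infty$. Take the Poisson integral at $s=\lambda>0$, multiply by $\lambda$, and integrate in $x$. By (A.1),
$$
\begin{aligned}
&\frac1\pi\int_{\mathbb R}\frac{\lambda^2}{\lambda^2+\omega^2}\big(|\psi_p|^{-2}-1+\log|\psi_p|^2\big)d\omega\\
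&\qquad=2\lambda\int_0^1pe^{-2\lambda x}(m^{-2}-m^{-1})\,dx+\int_0^1\frac pm\int_0^x2\lambda e^{-2\lambda(x-t)}pm\,dt\,dx,
\end{aligned}
$$
where $m=m(\cdot,\lambda)$ on the right.

Let $\lambda\to\infty$. By (A.1), $\|n\|_{L^2(0,1)}=O(\lambda^{-1/2})$, so $m=1+O(\lambda^{-1/2})$ uniformly in $x$. Since $\int_0^1|p|e^{-2\lambda x}dx=o(\lambda^{-1/2})$, the first term on the right tends to zero. The inner integral in the second term tends to $p$ in $L^2$, so that term tends to $\|p\|^2$. The integrand on the left is nonnegative, and monotone convergence completes the proof. ∎
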